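\documentclass{article}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{assumption}{Assumption}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newenvironment{proof}[1][Proof]{\noindent\textbf{#1.} }{\ \rule{0.5em}{0.5em}}
\newcommand{\e}{\mathrm{e}}
\newcommand{\T}{\mathrm{T}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\re}{\operatorname{Re}}

\begin{document}

\title{Stabilization and Consensus by Truncated Pseudo-Predictor Feedback:
A Short Proof by a Shifted Gramian}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Zhou and Cong proved that truncated pseudo-predictor feedback (TPPF) of
sufficiently low gain stabilizes a linear system with several known constant
input delays of any size, provided that the reduced delay-free pair is
controllable and the open-loop eigenvalues lie on the imaginary axis. This
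paper gives a short proof of their theorem which needs no Lyapunov--Krasovskii
functional. The TPPF gain is written in terms of the inverse of a
controllability Gramian with a shifted lower limit. The shift and the delays
then form a single bounded perturbation of a Gramian that tends to infinity,
and one use of the Riccati equation excludes unstable characteristic roots.
The proof yields an explicit sufficient bound on the low gain parameter. It
also gives their consensus theorem for identical agents of the same type on a
graph with a directed spanning tree, with the lower bound on the coupling gain
halved.
\end{abstract}

\section{Introduction}

The stability of a time-delay system can be studied in the time domain, by
Lyapunov--Krasovskii functionals, or in the frequency domain, by locating
characteristic roots \cite{hale}. Memoryless controllers obtained by
truncating a predictor are usually analyzed in the first way. The functional
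must then account for every term that was dropped, and it grows with the
complexity of the controller.

To recall these controllers, take the system
$\dot x(t)=Ax(t)+B_0u(t-\tau_0)$ and a gain $F_0$ with $A+B_0F_0$ Hurwitz. The
ideal input $F_0x(t+\tau_0)$ is not available. Three substitutes are relevant
here.

\begin{itemize}
\item[A.] Predictor feedback computes $x(t+\tau_0)$ exactly from the present
state and an integral of past inputs. Its counterpart for several delays is
the model reduction of \cite{artstein,kwon}.

\item[B.] Truncated predictor feedback (TPF) omits the integral and uses
$F_0\e^{A\tau_0}x(t)$. For stabilizable plants that are not exponentially
unstable, a suitable low gain makes this work for any given delay
\cite{linfang,zld12}. Several delays are treated in \cite{zld10}.

\item[C.] Pseudo-predictor feedback \cite{zhou14} extrapolates along the
desired closed loop and uses $F_0\e^{(A+B_0F_0)\tau_0}x(t)$.
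\end{itemize}

Zhou and Cong \cite{zc} extended the third design to systems of the form
\begin{equation}
\dot x(t)=Ax(t)+\sum_{i=1}^{p}B_iu(t-\tau_i). \label{sys}
\end{equation}
An integral reappears in this setting, and omitting it gives the truncated
pseudo-predictor feedback (TPPF). Their main theorem states that the TPPF
stabilizes (\ref{sys}) at low gain, under a controllability condition and with
all eigenvalues of $A$ on the imaginary axis (Assumption \ref{as1} below).
Their proof rests on a recursive model reduction, two auxiliary signals that
satisfy coupled integral inequalities, and a functional with four terms. Its
final convergence step is referred to \cite{zld10}. We know of no shorter
proof in the literature.

The purpose of this paper is to give one. Its contributions, all for constant
coefficients and known constant delays, are the following.

\begin{enumerate}
\item The TPPF gain equals $-B^{\T}(W+G_\tau)^{-1}$. Here $B$ is the reduced
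input matrix, $W$ is the Gramian of the ordinary low gain design, and $G_\tau$
stays bounded as the gain is lowered (Lemma \ref{gain}).

\item Under Assumption \ref{as1}, stability follows from this formula by one
matrix identity and one Cauchy--Schwarz estimate (Theorem \ref{main}). The
only fact used from the theory of delay equations is the characteristic root
test. The theorem contains \cite[Theorem 1]{zc} and the corresponding TPF
result of \cite{zld10}.

\item The same lines allow the gain to be multiplied by any fixed complex
number of real part at least $1/2$. Hence the consensus theorem
\cite[Theorem 2]{zc}, for graphs with a directed spanning tree, needs no
second stability analysis and holds for a larger range of coupling gains
(Theorem \ref{cons}).
\end{enumerate}

Several ingredients are known. The parametric Riccati equation and its
properties in Lemma \ref{ric} are due to Zhou, Duan and Lin
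\cite{zdl08,zld09}, and the intertwining relation (\ref{sim}) is used in
\cite{zhou14,zc}. We prove all of these again. Identity (\ref{red}) is the
model reduction of \cite{artstein,kwon} written in the frequency domain. The
constant $1/2$ is the classical gain margin of Riccati feedback
\cite{safonov}; see \cite{tuna} for the use of such margins in consensus.
Frequency-domain arguments for low gain feedback with delays appear in
\cite{wss,wssgy}, for other controllers and for delays below a tolerance
determined by the plant and the network. What we add is the Gramian form of
the TPPF gain and its use to treat prediction and truncation as one
perturbation.

Section \ref{s2} states the problem and Section \ref{s3} contains the proof.
Consensus is deduced in Section \ref{s4}. Section \ref{s5} examines the
hypotheses on two examples, and Section \ref{s6} concludes.

\textbf{Notation:} We write $\|\cdot\|$ for the Euclidean norm and the induced
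matrix norm, $\xi^{*}$ for the conjugate transpose, and $\otimes$ for the
Kronecker product. For $P>0$ we put $\|\xi\|_P=\|P^{1/2}\xi\|$. Inequalities
between symmetric matrices refer to the semidefinite order.

\section{System Description and Problem Formulation}\label{s2}

In (\ref{sys}), let $A\in\mathbf{R}^{n\times n}$,
$B_i\in\mathbf{R}^{n\times m}$ and $\tau_i\ge0$ be constant, and set
\[
B=\sum_{i=1}^{p}\e^{-A\tau_i}B_i .
\]
We keep the standing hypothesis of \cite{zc}.

\begin{assumption}\label{as1}
Every eigenvalue of $A$ has zero real part, and $(A,B)$ is controllable.
\end{assumption}

For $\gamma>0$, let $P=P(\gamma)$ be the positive definite solution of
\begin{equation}
A^{\T}P+PA-PBB^{\T}P=-\gamma P \label{are}
\end{equation}
(see Lemma \ref{ric}), and put $F=-B^{\T}P$. The TPPF with horizon $\tau\ge0$
is
\begin{equation}
u(t)=Kx(t),\qquad K=F\e^{(A+BF)\tau}\e^{-A\tau}. \label{tppf}
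\end{equation}
The problem is to show that (\ref{tppf}) stabilizes (\ref{sys}) for all small
$\gamma$. In \cite{zc} the proof is written for $p=3$ and
$\tau=\tau_1+\tau_2+\tau_3$. Here $p$ and $\tau$ are arbitrary.

We use the following standard test \cite[Chapter 7]{hale}.

\begin{lemma}\label{root}
Let $A_0,\dots,A_p$ be constant square matrices and $\bar\tau=\max_i\tau_i$.
If $\det(sI-A_0-\sum_{i=1}^p\e^{-s\tau_i}A_i)\ne0$ whenever $\re s\ge0$, then
$\dot x(t)=A_0x(t)+\sum_{i=1}^pA_ix(t-\tau_i)$ is exponentially stable. That
is, there are $M,\alpha>0$ such that every solution with continuous initial
data satisfies
$\|x(t)\|\le M\e^{-\alpha t}\max_{-\bar\tau\le\theta\le0}\|x(\theta)\|$ for
$t\ge0$.
\end{lemma}

\begin{remark}
Complex matrices are allowed in Lemma \ref{root}, since separating real and
imaginary parts only adds the conjugates of the characteristic roots. If
$x(0)$ and the past input are prescribed independently, the closed-loop
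equation holds from time $\bar\tau$ on, and the lemma is applied from that
time.
\end{remark}

\section{Truncated Pseudo-Predictor Feedback}\label{s3}

\subsection{Derivation of a Gramian Formula for the Gain}

Under Assumption \ref{as1}, define for $\gamma>0$ and $h\ge0$
\[
W=\int_0^\infty\e^{-\gamma t}\e^{-At}BB^{\T}\e^{-A^{\T}t}\dd t,\qquad
G_h=\int_0^h\e^{\gamma t}\e^{At}BB^{\T}\e^{A^{\T}t}\dd t .
\]
The first integral converges because $\e^{-At}$ grows at most polynomially,
and $W>0$ by controllability. Multiplying $W$ by the exponentials below just
moves its lower limit from $0$ to $-h$:
\begin{equation}
\e^{\gamma h}\e^{Ah}W\e^{A^{\T}h}=W+G_h . \label{shift}
\end{equation}
Let $\kappa>0$ be the least eigenvalue of
$C=\int_0^1\e^{-At}BB^{\T}\e^{-A^{\T}t}\dd t$. It does not depend on $\gamma$.

\begin{lemma}\label{ric}
Under Assumption \ref{as1}, $P=W^{-1}$ is the only positive definite solution
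of (\ref{are}). Moreover,
\begin{equation}
\|B^{\T}P\xi\|\le\sqrt{n\gamma}\,\|\xi\|_P\quad(\xi\in\mathbf{C}^n),\qquad
\|P\|\le n\gamma\e^{\gamma}/\kappa . \label{bounds}
\end{equation}
\end{lemma}

\begin{proof}
A matrix $P>0$ solves (\ref{are}) exactly when $X=P^{-1}$ solves
$(A+\frac\gamma2I)X+X(A+\frac\gamma2I)^{\T}=BB^{\T}$. Since
$-(A+\frac\gamma2I)$ is Hurwitz, this Lyapunov equation has the unique
solution $X=W$.

Multiply (\ref{are}) by $W$ and take traces. As $\tr A=0$, we get
$\tr(B^{\T}PB)=n\gamma$. Thus $\|B^{\T}P^{1/2}\|^2\le n\gamma$, which is the
first bound. Inverting (\ref{shift}) gives
$\e^{-A^{\T}h}P\e^{-Ah}\le\e^{\gamma h}P$, so
\[
\kappa\|P\|\le\tr(PC)=\int_0^1\tr\big(B^{\T}\e^{-A^{\T}h}P\e^{-Ah}B\big)\dd h
\le n\gamma\e^{\gamma}.
\]
This is the second bound.
\end{proof}

\begin{lemma}\label{gain}
Under Assumption \ref{as1}, $K=-B^{\T}(W+G_\tau)^{-1}$.
\end{lemma}

\begin{proof}
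Equation (\ref{are}) can be written as
\begin{equation}
P(A+BF)=-(A+\gamma I)^{\T}P. \label{sim}
\end{equation}
Hence $P\e^{(A+BF)\tau}=\e^{-\gamma\tau}\e^{-A^{\T}\tau}P$, and
$K=-B^{\T}\e^{-\gamma\tau}\e^{-A^{\T}\tau}P\e^{-A\tau}$. Now invert
(\ref{shift}) with $h=\tau$.
\end{proof}

\subsection{Stability of the Closed-Loop System}

With a view to Section \ref{s4}, we include a scalar factor $\sigma$ in the
gain. The characteristic matrix of (\ref{sys}) under $u=\sigma Kx$ is
\[
\Delta_\sigma(s)=sI-A-\sigma\sum_{i=1}^p\e^{-s\tau_i}B_iK .
\]

\begin{theorem}\label{main}
Let Assumption \ref{as1} hold, and fix $\tau\ge0$ and $\sigma\in\mathbf{C}$
with $\re\sigma\ge1/2$. There is $\gamma^{*}>0$ such that, for every
$\gamma\in(0,\gamma^{*})$, the matrix $\Delta_\sigma(s)$ is nonsingular on
$\re s\ge0$. In particular, taking $\sigma=1$, the TPPF (\ref{tppf})
exponentially stabilizes (\ref{sys}) for all such $\gamma$.
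\end{theorem}

\begin{proof}
Let $\re s\ge0$ and $0<\gamma<1/(1+\tau)$. Put
\[
R=\sum_{i=1}^p\int_0^{\tau_i}\e^{(A-sI)\theta}\dd\theta\;\e^{-A\tau_i}B_i,
\qquad E=G_\tau-\sigma RB^{\T}.
\]
Since $|\e^{-s\theta}|\le1$ and $\e^{\gamma\tau}<3$, we have
\begin{equation}
\|E\|\le c:=3\int_0^\tau\|\e^{At}B\|^2\dd t
+|\sigma|\,\|B\|\sum_{i=1}^p\int_0^{\tau_i}\|\e^{-At}B_i\|\dd t, \label{c}
\end{equation}
and $c$ depends on neither $s$ nor $\gamma$. The fundamental theorem of
calculus gives
\begin{equation}
(sI-A)R=B-\sum_{i=1}^p\e^{-s\tau_i}B_i . \label{red}
\end{equation}
Together with $K(W+G_\tau)=-B^{\T}$, this yields
\begin{equation}
\Delta_\sigma(s)(W+G_\tau)=(sI-A)(W+E)+\sigma BB^{\T}. \label{key}
\end{equation}

Suppose that $\Delta_\sigma(s)$ is singular. Then the right side of
(\ref{key}) annihilates some $v\neq0$. Set $w=Ev$ and $z=Wv+w$, so that
\[
v=P(z-w),\qquad (sI-A)z+\sigma BB^{\T}Pz=\sigma BB^{\T}Pw .
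\]
Multiply the last equation by $2z^{*}P$ and take real parts. By (\ref{are}),
$2\re(z^{*}PAz)=\|B^{\T}Pz\|^2-\gamma\|z\|_P^2$, and therefore
\[
(2\re s+\gamma)\|z\|_P^2+(2\re\sigma-1)\|B^{\T}Pz\|^2
=2\re\big(\sigma z^{*}PBB^{\T}Pw\big).
\]
The left side is at least $\gamma\|z\|_P^2$. By the Cauchy--Schwarz inequality
and (\ref{bounds}), the right side is at most
$2|\sigma|n\gamma\|z\|_P\|w\|_P$. Thus $\|z\|_P\le2n|\sigma|\,\|w\|_P$, and
\[
\|v\|\le\|P\|^{1/2}\|z-w\|_P\le(1+2n|\sigma|)\|P\|\,\|w\|
\le(1+2n|\sigma|)\,c\,\|P\|\,\|v\| .
\]
Since $\|P\|\le3n\gamma/\kappa$ by (\ref{bounds}), this is impossible when
$\gamma$ is less than
\begin{equation}
\gamma^{*}=\Big(1+\tau+\frac{3n(1+2n|\sigma|)\,c}{\kappa}\Big)^{-1}.
\label{gstar}
\end{equation}
The last assertion follows from Lemma \ref{root}.
\end{proof}

\begin{remark}
The choice $\sigma=1$, $p=3$, $\tau=\tau_1+\tau_2+\tau_3$ gives
\cite[Theorem 1]{zc}. The choice $\sigma=1$, $\tau=0$ gives the TPF $u=Fx$ of
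\cite{zld10}, quoted as \cite[Lemma 1]{zc}. The proof does not distinguish
them, because the horizon enters only through the bounded term $G_\tau$
in $E$.
\end{remark}

\section{Applications to the Consensus of Multi-Agent Systems}\label{s4}

\subsection{Problem Formulation and Assumptions}

Take $N\ge2$ copies of (\ref{sys}),
\begin{equation}
\dot x_j(t)=Ax_j(t)+\sum_{i=1}^pB_iu_j(t-\tau_i),\qquad j=1,\dots,N,
\label{agents}
\end{equation}
on a directed graph with nonnegative weights and Laplacian $L=[l_{jk}]$. The
TPPF protocol with coupling gain $\mu>0$ is
\begin{equation}
u_j(t)=\mu K\sum_{k=1}^Nl_{jk}x_k(t). \label{prot}
\end{equation}
Consensus means that $x_j(t)-x_k(t)\to0$ for all $j,k$ and all initial data.

\begin{assumption}\label{as2}
The graph has a directed spanning tree.
\end{assumption}

Under this assumption, $0$ is an algebraically simple eigenvalue of $L$ with
eigenvector $\mathbf{1}=[1,\dots,1]^{\T}$, and the other eigenvalues
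$\lambda_2,\dots,\lambda_N$ have positive real parts \cite{ren}.

\subsection{Consensus by Truncated Pseudo-Predictor Feedback Protocols}

The next result is \cite[Theorem 2]{zc}, with the condition
$\mu\re\lambda_k\ge1$ weakened by a factor of two. The decoupling step is the
usual one and is also used there.

\begin{theorem}\label{cons}
Let Assumptions \ref{as1} and \ref{as2} hold, fix $\tau\ge0$, and suppose that
$\mu\re\lambda_k\ge1/2$ for $k=2,\dots,N$. There is $\gamma^{*}>0$ such that
(\ref{prot}) achieves consensus of (\ref{agents}) for every
$\gamma\in(0,\gamma^{*})$. All agents converge exponentially to a common
trajectory $r(t)$, and
\[
\|r(t)\|\le k_0(1+t^{\nu-1}),\qquad t\ge0,
\]
where $\nu$ is the largest algebraic multiplicity of an eigenvalue of $A$ and
$k_0$ depends on the initial data.
\end{theorem}

\begin{proof}
Let $\gamma^{*}$ be the least of the numbers (\ref{gstar}) for
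$\sigma=\mu\lambda_2,\dots,\mu\lambda_N$. Choose $U$ with first column
$\mathbf{1}$ such that $U^{-1}LU=\operatorname{diag}(0,J)$ is in Jordan form.
Stack the $x_j$ into $x$, and let $\chi_1,\dots,\chi_N$ be the blocks of
$(U^{-1}\otimes I)x$. Then $\dot\chi_1=A\chi_1$, while
$(\chi_2,\dots,\chi_N)$ obeys a delay equation with characteristic matrix
\[
I\otimes(sI-A)-\mu J\otimes\sum_{i=1}^p\e^{-s\tau_i}B_iK .
\]
This matrix is block triangular with diagonal blocks
$\Delta_{\mu\lambda_k}(s)$. By Theorem \ref{main} and Lemma \ref{root},
$\chi_2,\dots,\chi_N$ decay exponentially, and so does
$x_j-\chi_1=\sum_{k\ge2}U_{jk}\chi_k$.

Take $r(t)=\chi_1(t)=\e^{At}\chi_1(0)$. It is real, since the first row of
$U^{-1}$ is the unique left null vector of $L$ whose entries sum to $1$. The
growth bound follows from the Jordan form of $A$.
\end{proof}

\section{Two Illustrative Examples}\label{s5}

Neither example is needed for the proofs above.

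\subsection{The Restriction on $\gamma$}

Let $\dot x(t)=-8u(t)+9u(t-1)$ and $\tau=\sigma=1$. Then $B=1$, $W=1/\gamma$,
$G_1=(\e^\gamma-1)/\gamma$ and $K=-\gamma\e^{-\gamma}$. Here $\kappa=1$ and
$c=12$, so (\ref{gstar}) guarantees stability for $0<\gamma<1/110$. We make no
claim that this bound is tight, but some bound is needed. For $\gamma=1$, the
function $\Delta_1(s)=s+\e^{-1}(9\e^{-s}-8)$ is positive at $s=0$ and negative
at $s=1$, so the closed loop is unstable.

\subsection{The Restriction on $\sigma$}

Take a single-input chain of $n$ integrators with no delay and $\tau=0$. By
(\ref{sim}), $A+BF$ has characteristic polynomial $(s+\gamma)^n$. Since $BF$
has rank one, $\det\Delta_\sigma(s)$ is affine in $\sigma$, whence
\[
\det\Delta_\sigma(s)=(1-\sigma)s^n+\sigma(s+\gamma)^n .
\]
For $\sigma=0$ this vanishes at $s=0$. If $\sigma\ne0$ and $\re\sigma<1/2$,
then $1-1/\sigma=\e^{\zeta}$ with $\re\zeta>0$, and
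$s=\gamma/(\e^{\zeta/n}-1)$ is a root. As $n(\e^{\zeta/n}-1)\to\zeta$, for
large $n$ this root has positive real part whatever the value of $\gamma>0$.
So the half-plane $\re\sigma\ge1/2$ is the largest set of factors for which
Theorem \ref{main} holds for every plant satisfying Assumption \ref{as1}.

\section{Conclusion}\label{s6}

We have reproved the stabilization and consensus theorems of Zhou and Cong
under their assumptions. The TPPF gain comes from a shifted Gramian, and this
turns the closed-loop characteristic matrix into the form (\ref{key}), where
both the horizon and the delays sit in one bounded matrix. A single estimate
then suffices. The argument relies on constant coefficients and delays, and it
does not address the time-varying extension mentioned in a remark of
\cite{zc}.

\end{document}
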